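\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathscr T}
\newcommand{\K}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\F}{\mathcal F}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sk}{Sk}

\title{Gauge Selection, Spectral Scales, and a Doubly Logarithmic Radius in Positive Quadratic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A positive quadratic network $f_U(x)=x^\top UU^\top x$ fits its data with many weight matrices: even a unique interpolating predictor $Q_\star$ has a whole orthogonal orbit of factors. We ask whether training that starts close to an interpolating factor selects the nearest one.

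At full width and for $Q_\star\succ0$, the answer depends on the number $N$ of dyadic scales in the spectrum of the effective Hessian. This number is at most the sample size and at most $1+\log_2\kappa$, where $\kappa$ is the effective condition number. Let $\delta$ be the initial distance to a factor of $Q_\star$, and let $\sigma_\star^2=\lambda_{\min}(Q_\star)$. If $\delta\le c\sigma_\star/\log(eN)$, then for arbitrary measurements, gradient flow and gradient descent travel a length $O(\sqrt N\delta)$ and end within $O(\delta^2\log(eN)/\sigma_\star)$ of the nearest interpolating factor. All constants are absolute. In terms of conditioning, the radius has order $\sigma_\star/\log\log\kappa$, whereas earlier local analyses lose a power of $\kappa$. The proof applies to every nonlinear least-squares problem with a surjective Lipschitz Jacobian.

The logarithm is necessary both in the error and in the radius. For every small $\delta$ we construct rank-one training sets, with size and $\log\kappa$ at most $e^{C/\delta}$, on which gradient flow starts within $\delta$ of an interpolating factor and selects a predictor at constant distance from the target. In an identifiable version, it recovers the target but rotates the factor by a constant angle.
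\end{abstract}

\section{Introduction}

Convergence of a predictor does not tell us where its parameters end up. Consider the positive quadratic network
\[
f_U(x)=x^\top UU^\top x,\qquad U\in\R^{d\times d},
\]
trained on the loss
\begin{equation}\label{eq:loss}
L(U)=\frac1{2n}\sum_{i=1}^n\bigl(\langle A_i,UU^\top\rangle-y_i\bigr)^2 .
\end{equation}
An input $x_i$ corresponds to the rank-one measurement $A_i=x_ix_i^\top$. We also allow arbitrary $A_i$ in the space $\mathbb S^d$ of symmetric matrices. If $U_\star$ interpolates the data, so does $U_\star R$ for every $R\in O(d)$. The choice of $R$, called the gauge, determines the individual neurons.

The usual treatment removes the gauge by passing to a quotient and measuring errors in the Procrustes distance \cite{MA,Tu}. Cheng \cite{Cheng} develops this viewpoint for \eqref{eq:loss}. There the Euclidean gradient is shown to be horizontal, meaning orthogonal to the orbits, and an effective Hessian on the quotient gives the local rates. If the normal operator of the measurements has spectrum in $[m,M]$, the distance to the target orbit contracts inside the radius $m\sigma_\star/(4M)$, where $\sigma_\star$ is the smallest singular value of $U_\star$. For commuting underdetermined measurements, the selected predictor is a Bregman projection.

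Since no instant of training is spent moving along an orbit, one may expect the limit to be the factor aligned with the initialization. But horizontal paths can accumulate a net rotation. This effect, holonomy, is familiar from quantum states and deformable bodies \cite{Uhlmann,Guichardet}. It leads to the following questions.

\begin{quote}
Which point of the target orbit does training select, and how far is it from the Procrustes-aligned one? When the predictor is not unique either, is the limit still near the closest interpolating factor? How close must the initialization be for this to hold, however ill-conditioned the data?
\end{quote}

The standard answers come from gradient inequalities and linearization \cite{OS,COB,LZB}. Let $\delta$ be the initial distance to a solution and $\kappa$ the condition number of the linearized problem. Arguments such as that of Oymak and Soltanolkotabi \cite{OS} bound both the length and the displacement of the trajectory by $O(\sqrt\kappa\,\delta)$. In the present model they need $\delta\lesssim\sigma_\star/\sqrt\kappa$. Gupta, Balakrishnan and Ramdas \cite{GBR} show that a power of $\kappa$ in the length is unavoidable under a gradient inequality alone. They also show that the worst-case factor for a convex quadratic in $p$ variables is of order $\min\{\sqrt p,\sqrt{\log\kappa}\}$.

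A second motivation is implicit bias without commutativity. For commuting measurements, a Bregman divergence confines the trajectory regardless of conditioning \cite{LWLA,Cheng}. General matrix factorization is not a mirror flow \cite{LWLA}, and its small-initialization limit need not have minimum trace \cite{LLL}. Gunasekar et al.\ \cite{Gun} observed that rapidly oscillating residuals could steer the factor along commutators of the measurements, and expected the true residuals to behave much more smoothly. Near an interpolant, we determine the order of the largest such motion that a fixed square loss can generate.

Let $N$ be the least number of intervals $[\nu/2,\nu]$ covering the positive effective eigenvalues. Then
\begin{equation}\label{eq:N}
N\le\min\Bigl\{n,\ \frac{d(d+1)}2,\ 1+\log_2\kappa\Bigr\}.
\end{equation}
Write $U^\natural$ for an interpolating factor nearest to the initialization and $U_\infty$ for the limit of training. The main contributions are two matching statements.

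\emph{Nearest-factor selection.} For gradient flow, and for gradient descent with step size up to the inverse of the largest effective eigenvalue, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:intro}
\delta\le\frac{c\,\sigma_\star}{\log(eN)}
\quad\Longrightarrow\quad
\|U_\infty-U^\natural\|_F\le C\log(eN)\,\frac{\delta^2}{\sigma_\star}.
\end{equation}
The trajectory has length $O(\sqrt N\delta)$, which extends the quadratic bound of \cite{GBR} to this nonconvex loss.

\emph{Optimality.} The error in \eqref{eq:intro} is attained by a pure gauge rotation (Corollary~\ref{cor:error}). The radius is optimal up to a constant in terms of each of $N$, $n$, $d$ and $\kappa$, already for rank-one measurements and the target $\operatorname{diag}(2,1,\dots,1)$ (Theorem~\ref{thm:escape}). In particular, the worst-case radius has order $\sigma_\star/\log\log\kappa$.

The proof of \eqref{eq:intro} follows the chain
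\[
\begin{aligned}
\text{decreasing square loss}&\Longrightarrow\text{bounded $2$-variation of the trajectory}\\
&\Longrightarrow\text{logarithmic bound on the swept area}\\
&\Longrightarrow\text{nearest-factor selection}.
\end{aligned}
\]
It starts from the secant identity used in \cite{Cheng}. We sum the nonlinear remainder along the trajectory before estimating it, using Young's argument \cite{Young} at its critical exponent. For the lower bounds we borrow the Hilbert matrix, the classical witness to the logarithmic norm of triangular truncation \cite{KP}. We also use widely graded weights, as in layered least squares \cite{VY}. A block of samples then produces a small rotation. That rotation enlarges a component of the error which the samples barely see, and the next block draws its residuals from this component.

The results concern noiseless data and positive definite targets. Full width is needed: for narrower factors a power of $\kappa$ is unavoidable (Remark~\ref{rem:narrow}). The counterexamples are worst-case constructions for gradient flow, and we do not suggest that they are typical.

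Section~\ref{sec:gauge} fixes notation and computes the selected gauge to second order. Section~\ref{sec:upper} proves nearest-factor selection. Section~\ref{sec:lower} constructs the counterexamples. The last section discusses what remains open.

\section{Horizontal Dynamics and the Selected Gauge}\label{sec:gauge}

Unmarked norms are Euclidean or Frobenius, and $B\otimes B$ denotes the operator $X\mapsto\langle B,X\rangle B$. The positive constants $c,C$ and those implied by $O(\cdot)$ and $\asymp$ are absolute unless stated otherwise.

\subsection{The effective spectrum and its scales}

Fix an interpolant $Q_\star=U_\star U_\star^\top\succ0$ and put $\sigma_\star=\sqrt{\lambda_{\min}(Q_\star)}$. With $Q=UU^\top$ and $\T=\frac1n\sum_iA_i\otimes A_i\neq0$,
\[
L(U)=\tfrac12\langle Q-Q_\star,\T(Q-Q_\star)\rangle,\qquad
\nabla L(U)=2\T(Q-Q_\star)\,U .
\]
Every positive semidefinite operator on $\mathbb S^d$ arises as such a $\T$. Gradient flow is $\dot U=-\nabla L(U)$, and gradient descent is $U_{k+1}=U_k-\eta\nabla L(U_k)$.

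The differential of $U\mapsto UU^\top$ is $\Delta\mapsto\Delta U^\top+U\Delta^\top$, and its adjoint is $G\mapsto2GU$. Their composition is
\[
\K_Q(G):=2(GQ+QG),
\]
whose spectrum lies in $[4\lambda_{\min}(Q),4\lambda_{\max}(Q)]$. The quotient metric is $\langle\xi,\K_Q^{-1}\xi\rangle$. The effective eigenvalues of \cite{Cheng} are therefore the eigenvalues of
\[
H:=\K_{Q_\star}^{1/2}\,\T\,\K_{Q_\star}^{1/2}.
\]

\begin{definition}[Number of spectral scales]
For a nonzero positive semidefinite operator $T$, let $N(T)$ be the least number of intervals $[\nu/2,\nu]$ covering its positive eigenvalues. Let $\lambda_+(T)$ be its smallest positive eigenvalue. We write $N=N(H)$ and $\kappa=\|H\|_{\op}/\lambda_+(H)$.
\end{definition}

The bounds \eqref{eq:N} are immediate. We will use the classical gradient inequality for crude estimates.

\begin{lemma}[Length under a gradient inequality]\label{lem:PL}
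One has $\|\nabla L(U)\|^2\ge8\lambda_{\min}(Q)\lambda_+(\T)L(U)$. As long as $\|\nabla L\|^2\ge\mu L$ along gradient flow, $L(U(t))\le e^{-\mu t}L(U(0))$ and the length travelled is at most $2\sqrt{L(U(0))/\mu}$.
\end{lemma}

\begin{proof}
For $G=\T(Q-Q_\star)$ we have $\|\nabla L\|^2=\langle G,\K_QG\rangle$ and $\|G\|^2\ge2\lambda_+(\T)L$. For the second statement, integrate $\dot L\le-\mu L$ and $\frac d{dt}\sqrt L\le-\frac12\sqrt\mu\,\|\dot U\|$.
\end{proof}

\subsection{The selected gauge to second order}

A direction $\Delta$ is horizontal at $U$ if $U^\top\Delta$ is symmetric. The gradient has this property. We measure misalignment with $U_\star$ by
\[
\Sk(U):=U_\star^\top U-U^\top U_\star .
\]
Along gradient flow, put $\Delta=U-U_\star$ and subtract $U^\top\dot U-\dot U^\top U=0$. This gives the area formula
\begin{equation}\label{eq:area}
\frac d{dt}\Sk(U)=\dot\Delta^\top\Delta-\Delta^\top\dot\Delta .
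\end{equation}

The Hessian $\nabla^2L(U_\star)$ preserves the horizontal space, where its eigenvalues are the effective eigenvalues $\mu_a$. Let $(\Delta_a)$ be a corresponding orthonormal eigenbasis. The next statement specializes the second derivative of the gradient-flow limit map computed by Li, Wang and Arora \cite{LWA}. We include a direct proof.

\begin{proposition}[Second-order gauge]\label{prop:second}
Fix $\T\succ0$ and coefficients $c_a$ with $\sum_ac_a^2=1$, and let $U_0=U_\star+\delta\sum_ac_a\Delta_a$. For small $\delta$ the nearest interpolating factor is $U_\star$. As $\delta\to0$, gradient flow selects $U_\infty=U_\star\exp(\delta^2\Omega+o(\delta^2))$, where the skew-symmetric matrix $\Omega$ solves
\begin{equation}\label{eq:Omega}
S\Omega+\Omega S=\sum_{a<b}\frac{\mu_a-\mu_b}{\mu_a+\mu_b}\,c_ac_b\,(\Delta_b^\top\Delta_a-\Delta_a^\top\Delta_b),
\qquad S=U_\star^\top U_\star .
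\end{equation}
\end{proposition}

\begin{proof}
Constants in this proof depend on the problem. For small $\delta$ the matrix $U_\star^\top U_0$ is symmetric positive definite. Thus $U_\star$ is the Procrustes-aligned factor and $\Sk(U_0)=0$.

By Lemma~\ref{lem:PL}, $\|\Delta(t)\|\le C\delta$ and $\|\dot\Delta(t)\|\le C\delta e^{-ct}$, and the limit is $U_\star e^{\Xi}$ with $\Xi$ skew-symmetric and $O(\delta)$. Moreover, $\Delta(t)/\delta\to\sum_ac_ae^{-\mu_at}\Delta_a$ for each $t$, together with the time derivative. Dominated convergence in \eqref{eq:area} gives
\[
\delta^{-2}\Sk(U_\infty)\longrightarrow
-\sum_{a,b}\frac{\mu_b}{\mu_a+\mu_b}\,c_ac_b\,(\Delta_b^\top\Delta_a-\Delta_a^\top\Delta_b).
\]
This is the right side of \eqref{eq:Omega}. Finally, $\Sk(U_\star e^\Xi)=S\Xi+\Xi S+O(\|\Xi\|^2)$, and $\Xi\mapsto S\Xi+\Xi S$ is invertible.
\end{proof}

\subsection{Orthonormal modes with logarithmic area}

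Two modes contribute to \eqref{eq:Omega} when they relax at different rates. We now arrange for many such contributions to have one sign. Put $o_i=(1,(-1)^i)^\top/\sqrt2\in\R^2$.

\begin{lemma}[Hilbert modes]\label{lem:hilbert}
For each $m\ge2$ there are $p_1,\dots,p_m\in\R^m$ whose Gram matrix has operator norm at most $2$ and which satisfy
\[
\langle p_l,p_i\rangle\langle o_l,o_i\rangle=\mathbf 1_{\{l=i\}},
\qquad
\langle p_l,p_i\rangle\det[o_l,o_i]=\frac{\mathbf 1_{\{i-l\text{ odd}\}}}{\pi(i-l)}\quad(l<i).
\]
Consequently,
\[
a_m:=\frac12\sum_{l<i}\langle p_l,p_i\rangle\det[o_l,o_i]\asymp m\log m .
\]
\end{lemma}

\begin{proof}
Hilbert's inequality \cite{HLP} states that the matrix with zero diagonal and off-diagonal entries $1/(i-l)$ has operator norm at most $\pi$. Hence the matrix $\Gamma_{li}=1/(\pi(i-l))$, indexed by odd $l$ and even $i$, has norm at most one. The block matrix
$\bigl(\begin{smallmatrix}I&\Gamma\\\Gamma^\top&I\end{smallmatrix}\bigr)$
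then has spectrum in $[0,2]$. Choose vectors with this Gram matrix, listing the odd indices first. For odd $l$ and even $i$ we have $\langle o_l,o_i\rangle=0$ and $\det[o_l,o_i]=1$, which gives both identities. Finally, $2\pi a_m=\sum_{k<m,\ k\text{ odd}}(m-k)/k$.
\end{proof}

\begin{corollary}[A logarithmic gauge error]\label{cor:error}
For each $m\ge2$ there are a problem with $U_\star=I_{m+2}$, $\T\succ0$, $N=m+1$ and $\kappa=3^m$, and initializations at distance $\delta$ from $U_\star$, such that gradient flow satisfies
\[
\lim_{\delta\to0}\delta^{-2}\|U_\infty-U^\natural\|\ge c\log N .
\]
\end{corollary}

\begin{proof}
In $\R^2\oplus\R^m$, the matrices $\Delta_a=(p_ao_a^\top+o_ap_a^\top)/\sqrt2$ are orthonormal. Let $\T\Delta_a=3^{-a}\Delta_a$, and let $\T$ be the identity on their orthogonal complement. Here $H=4\T$. Take $c_a=m^{-1/2}$ on these $m$ modes. For $a<b$, the ratio in \eqref{eq:Omega} is at least $1/2$, and
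\[
(\Delta_b\Delta_a-\Delta_a\Delta_b)_{12}=-\tfrac12\langle p_a,p_b\rangle\det[o_a,o_b]\le0 .
\]
Therefore $|\Omega_{12}|\ge a_m/(4m)$.
\end{proof}

\section{Nearest-Factor Selection under Arbitrary Measurements}\label{sec:upper}

Proposition~\ref{prop:second} fixes the data before letting $\delta\to0$. We now prove an estimate that is uniform in the data. We work in discrete time, absorb the step size into the operator, and obtain gradient flow as a limit.

\subsection{Length from the accumulated loss}

\begin{lemma}[One time window per scale]\label{lem:length}
Let $0\prec T\preceq I$ and $N=N(T)$. Suppose that
\[
z_{k+1}=z_k-K_kTz_k,\qquad\|K_k-I\|_{\op}\le\tfrac12\qquad(0\le k<t),
\]
and put $f_k=\frac12\langle z_k,Tz_k\rangle$. Then $f_{k+1}\le(1-\lambda_+(T)/2)f_k$, and
\[
\sum_{k<t}\|Tz_k\|\le30\Bigl(N\sum_{k<t}f_k\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
For a spectral projector $\Pi$ of $T$, put
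\[
\phi_k=\tfrac12\langle\Pi z_k,T\Pi z_k\rangle,\qquad
a_k=\|\Pi Tz_k\|,\qquad b_k=\|(I-\Pi)Tz_k\| .
\]
Let $w=\Pi(K_k-I)Tz_k$. Since $T\preceq I$,
\begin{equation}\label{eq:fast}
\begin{aligned}
\phi_{k+1}-\phi_k
&\le-\langle\Pi Tz_k,\Pi Tz_k+w\rangle+\tfrac12\|\Pi Tz_k+w\|^2\\
&=\tfrac12(\|w\|^2-a_k^2)\le\tfrac14(b_k^2-a_k^2).
\end{aligned}
\end{equation}
The choice $\Pi=I$ proves the first claim.

Suppose the eigenvalues on the range of $\Pi$ are at least $\mu$. For $\beta>0$, put $\psi_k=(2\mu\phi_k+\beta^2)^{1/2}$, so that $\beta\le\psi_k\le a_k+\beta$. Concavity of the square root and \eqref{eq:fast} give
\[
\psi_{k+1}-\psi_k\le\frac{\mu(b_k^2-a_k^2)}{4\psi_k}
\le\frac\mu4\Bigl(\frac{b_k^2}\beta-a_k+\beta\Bigr).
\]
Sum over an integer interval $\mathcal I\subset[0,t)$ starting at $i$, use $\psi_i-\beta\le\sqrt{2\mu f_i}$, and take the infimum over $\beta$. After adding the Cauchy--Schwarz bound for $\sum b_k$, we obtain
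\begin{equation}\label{eq:window}
\sum_{k\in\mathcal I}\|Tz_k\|\le4\sqrt{2f_i/\mu}+3\Bigl(|\mathcal I|\sum_{k\in\mathcal I}b_k^2\Bigr)^{1/2}.
\end{equation}

Let $\nu_1=\|T\|_{\op}$, and let $\nu_{j+1}$ be the largest eigenvalue below $\nu_j/2$. This sequence has $N$ terms. Put $k_0=0$, $k_j=\lfloor1/\nu_j\rfloor$ and $k_{N+1}=\infty$, and define
\[
\mathcal I_j=[k_j,k_{j+1})\cap[0,t),\qquad F_j=\sum_{k\in\mathcal I_j}f_k .
\]
On $\mathcal I_0$, Cauchy--Schwarz bounds $\sum\|Tz_k\|$ by $\sqrt{2F_0}$.

On a nonempty $\mathcal I_j$ with $j\ge1$, let $\Pi$ select the eigenvalues that are at least $\mu=\nu_j/2$. If $j<N$, then $b_k^2\le2\nu_{j+1}f_k$ and $|\mathcal I_j|\nu_{j+1}\le1$. If $j=N$, then $b_k=0$. Since $k_j\ge2k_{j-1}$, we have $1/\nu_j\le2k_j\le4|\mathcal I_{j-1}|$. Monotonicity of $f_k$ then gives $f_{k_j}/\nu_j\le4F_{j-1}$. Thus \eqref{eq:window} is at most $16\sqrt{F_{j-1}}+3\sqrt{2F_j}$. Sum over the $N+1$ windows and apply Cauchy--Schwarz.
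\end{proof}

\subsection{Young's inequality at the critical exponent}

For a sequence $(\theta_k)$ with increments $h_k=\theta_{k+1}-\theta_k$, define its length and squared $2$-variation by
\[
\ell(i,j)=\sum_{i\le k<j}\|h_k\|,\qquad
\omega(i,j)=\max_{i=k_0<\dots<k_p=j}\ \sum_a\|\theta_{k_{a+1}}-\theta_{k_a}\|^2 .
\]
For a fixed integer $N\ge1$, put
\[
\mathcal V(i,j):=\omega(i,j)+\ell(i,j)^2/N .
\]
This quantity is superadditive over adjacent intervals. The proof of the next lemma is Young's removal of partition points \cite{Young}.

\begin{lemma}[Critical Young bound]\label{lem:young}
Let $\Gamma$ assign a linear map to each of $\theta_i,\dots,\theta_j$, with Lipschitz constant $\gamma$ in operator norm. Then
\[
\Bigl\|\sum_{i\le k<j}\Gamma(\theta_k)h_k-\Gamma(\theta_i)(\theta_j-\theta_i)\Bigr\|
\le\gamma\log(eN)\,\mathcal V(i,j).
\]
\end{lemma}

\begin{proof}
Consider a partition with $p$ interior points and chord lengths $u_0,\dots,u_p$. Removing the $a$th interior point changes its left Riemann sum by at most $\gamma u_{a-1}u_a$. Since $\sum_au_{a-1}u_a\le\omega$ and $\sum_a\sqrt{u_{a-1}u_a}\le\ell$, some point has
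\[
u_{a-1}u_a\le\min\{\omega/p,\ \ell^2/p^2\}.
\]
Remove such points one at a time, starting from the finest partition. The total change is at most
\[
\gamma\sum_{p\le N}\frac\omega p+\gamma\sum_{p>N}\frac{\ell^2}{p^2}
\le\gamma\Bigl(\omega\log(eN)+\frac{\ell^2}N\Bigr).\qedhere
\]
\end{proof}

\subsection{The summed secant identity}

Let $\Phi$ be a $C^1$ map between Euclidean spaces, with Jacobian $J$. On the closed ball $\mathcal B$ of radius $\sigma/5$ about $\theta_\star$, assume
\begin{equation}\label{eq:hyp}
\Phi(\theta_\star)=0,\qquad J(\theta_\star)J(\theta_\star)^\top=I,\qquad
\|J(\theta)-J(\theta')\|_{\op}\le\|\theta-\theta'\|/\sigma .
\end{equation}
All the ill-conditioning will be carried by a weight $T\succ0$.

\begin{theorem}[Selection for weighted nonlinear least squares]\label{thm:abstract}
Assume \eqref{eq:hyp}. Let $L=\frac12\langle\Phi,T\Phi\rangle$ and $N=N(T)$, and suppose
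\[
\delta:=\|\theta_0-\theta_\star\|\le c\sigma/\log(eN).
\]
Run gradient flow, or gradient descent with $0<\eta\le1/\|T\|_{\op}$ and time $t=k\eta$. Then:
\begin{enumerate}
\item $\|\theta(t)-\theta_\star\|^2\le\delta^2\bigl(1+C\log(eN)\delta/\sigma\bigr)$ at all times;
\item $L(\theta(t))\le e^{-\lambda_+(T)t/2}L(\theta_0)$, and the total length is at most $C\sqrt N\delta$;
\item the limit satisfies $\|\theta_\infty-\theta^\natural\|\le C\log(eN)\delta^2/\sigma$ for every zero $\theta^\natural$ of $\Phi$ nearest to $\theta_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider gradient descent first. Dividing $\theta$ and $\Phi$ by $\sigma$ and replacing $T$ by $\eta T$, we may assume $\sigma=\eta=1$ and $T\preceq I$. On $\mathcal B$ the singular values of $J$ lie in $[4/5,6/5]$. Hence the pseudoinverse $J^+=J^\top(JJ^\top)^{-1}$ and the projector $P=J^+J$ are bounded and Lipschitz, with absolute constants.

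Write $z_k=\Phi(\theta_k)$, $f_k=L(\theta_k)$ and $h_k=-J(\theta_k)^\top Tz_k$. Suppose for now that $\theta_0,\dots,\theta_t\in\mathcal B$, and put $F=\sum_{k<t}f_k$ and $\mathcal V=\mathcal V(0,t)$. The hypothesis of Lemma~\ref{lem:length} holds with
\[
K_k=\Bigl(\int_0^1J(\theta_k+uh_k)\,du\Bigr)J(\theta_k)^\top,
\qquad\|K_k-I\|_{\op}\le\tfrac25+\tfrac1{25}.
\]
Thus $f_k$ decreases and
\begin{equation}\label{eq:ell}
\ell(0,t)^2\le CNF .
\end{equation}

For a comparison point $\bar\theta\in\mathcal B$, define
\[
\mathcal R(\theta)=J(\theta)^+D(\theta),\qquad
D(\theta)=\Phi(\bar\theta)-\Phi(\theta)-J(\theta)(\bar\theta-\theta).
\]
Because $JJ^+=I$,
\[
\langle Tz_k,z_k-\Phi(\bar\theta)\rangle=\langle h_k,\bar\theta-\theta_k\rangle+\langle h_k,\mathcal R(\theta_k)\rangle .
\]
Summing over $i\le k<j$, where $j\le t$, gives
\begin{equation}\label{eq:secant}
2\sum_k\langle Tz_k,z_k-\Phi(\bar\theta)\rangle
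=\|\theta_i-\bar\theta\|^2-\|\theta_j-\bar\theta\|^2+\sum_k\|h_k\|^2
+2\sum_k\langle h_k,\mathcal R(\theta_k)\rangle .
\end{equation}
To bound the last sum, note that
\[
D(\theta)-D(\theta')=\bigl[\Phi(\theta')-\Phi(\theta)-J(\theta)(\theta'-\theta)\bigr]
+\bigl(J(\theta')-J(\theta)\bigr)(\bar\theta-\theta').
\]
So on the part of $\mathcal B$ within distance $\rho$ of $\bar\theta$, the map $\mathcal R$ has norm $O(\rho^2)$ and Lipschitz constant $O(\rho)$. If $\theta_i,\dots,\theta_j$ lie there, Lemma~\ref{lem:young} gives
\begin{equation}\label{eq:rem}
\Bigl|\sum_k\langle h_k,\mathcal R(\theta_k)\rangle\Bigr|
\le C\rho^2\|\theta_j-\theta_i\|+C\rho\log(eN)\,\mathcal V(i,j).
\end{equation}

We use \eqref{eq:secant} twice. First take $\bar\theta=\theta_j$ and $\rho^2=\omega(i,j)$. Since the loss decreases,
\[
\langle Tz_k,z_k-z_j\rangle\le2f_k+2\sqrt{f_kf_j}\le4f_k .
\]
Therefore
\[
\|\theta_i-\theta_j\|^2\le8\sum_{i\le k<j}f_k+C\log(eN)\,\mathcal V(i,j)^{3/2}.
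\]
Summing over a partition and using superadditivity yields
\begin{equation}\label{eq:omega}
\omega(0,t)\le8F+C\log(eN)\,\mathcal V^{3/2}.
\end{equation}
Next take $\bar\theta=\theta_\star$, $(i,j)=(0,t)$ and $\rho=\delta+\sqrt{\mathcal V}$. The left side of \eqref{eq:secant} is $4F$, while $\|h_k\|^2\le\frac32\|Tz_k\|^2\le3f_k$. Hence
\begin{equation}\label{eq:energy}
F+\|\theta_t-\theta_\star\|^2\le\delta^2+C\log(eN)(\delta^2+\mathcal V)^{3/2}.
\end{equation}
Combining \eqref{eq:ell}, \eqref{eq:omega} and \eqref{eq:energy}, we find an absolute $C_1$ such that
\begin{equation}\label{eq:boot}
\mathcal V\le C_1\delta^2+C_1\log(eN)(\delta^2+\mathcal V)^{3/2}.
\end{equation}

We now show by induction that the iterates stay in $\mathcal B$ and $\mathcal V(0,t)\le2C_1\delta^2$. This is clear at $t=0$. If it holds at $t$, then $\|\theta_t-\theta_\star\|\le C\delta$, so $\|h_t\|\le\frac65\|z_t\|\le C\delta$. For small $c$ this places $\theta_{t+1}$ in $\mathcal B$. Appending one point increases each of $\sqrt\omega$ and $\ell$ by at most $\|h_t\|$, so $\mathcal V(0,t+1)\le C\delta^2$. Now \eqref{eq:boot} improves this to
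\[
\mathcal V(0,t+1)\le C_1\delta^2+C\log(eN)\delta^3\le2C_1\delta^2 ,
\]
provided $c$ is small enough. Claims 1 and 2 follow from this bound, \eqref{eq:energy} and Lemma~\ref{lem:length}. In particular, the iterates converge to a zero $\theta_\infty$.

A nearest zero $\theta^\natural$ lies within $2\delta$ of $\theta_\star$. Put $P^\natural=P(\theta^\natural)$. The Lagrange condition gives $(I-P^\natural)(\theta_0-\theta^\natural)=0$. Since $P(\theta_k)h_k=h_k$,
\[
(I-P^\natural)(\theta_\infty-\theta^\natural)=\sum_k\bigl(P(\theta_k)-P^\natural\bigr)h_k .
\]
By Lemma~\ref{lem:young}, the right side is $O(\log(eN)\delta^2)$. Both $\theta_\infty$ and $\theta^\natural$ are zeros, so Taylor's formula gives $P^\natural(\theta_\infty-\theta^\natural)=O(\delta^2)$. This proves claim 3.

Finally, let $\eta\to0$ with the original $T$ fixed. The gradient is Lipschitz on $\mathcal B$, and the Euler polygons stay in a smaller ball. They therefore converge to gradient flow uniformly on bounded time intervals. The exponential decay in claim 2 makes their remaining lengths after time $t$ tend to zero uniformly in $\eta$, so their endpoints converge as well. Length is lower semicontinuous, and all three claims pass to the limit.
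\end{proof}

\begin{remark}[General residual maps]
For a residual map $\Psi$ with a zero $\theta_\star$ at which its Jacobian is surjective, take $T=D\Psi(\theta_\star)D\Psi(\theta_\star)^\top$ and $\Phi=T^{-1/2}\Psi$. Then $L=\frac12\|\Psi\|^2$, and $\sigma$ is unchanged by invertible linear transformations of the residuals. Affine-invariant hypotheses of this kind are classical for Newton's method \cite{DH}. Gradient descent is not invariant under these transformations, yet the same kind of hypothesis suffices for it at the cost of a factor $\log(eN)$.
\end{remark}

\subsection{End-to-end selection}

\begin{theorem}[Nearest-factor selection]\label{thm:main}
Let the measurements in \eqref{eq:loss} be arbitrary, and let $Q_\star=U_\star U_\star^\top\succ0$ interpolate the data. Suppose
\[
\delta:=\|U_0-U_\star\|\le\frac{c\,\sigma_\star}{\log(eN)} .
\]
Then gradient flow, and gradient descent with $0<\eta\le1/\|H\|_{\op}$ and time $t=k\eta$, have the following properties.
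\begin{enumerate}
\item \emph{Confinement.} At all times, $\|U(t)-U_\star\|^2\le\delta^2\bigl(1+C\log(eN)\delta/\sigma_\star\bigr)$.
\item \emph{Convergence and length.} One has $L(U(t))\le e^{-\lambda_+(H)t/2}L(U_0)$, and the trajectory has length at most $C\sqrt N\delta$.
\item \emph{Selection.} For every interpolating factor $U^\natural$ nearest to $U_0$,
\[
\|U_\infty-U^\natural\|\le C\log(eN)\,\delta^2/\sigma_\star .
\]
If $\T\succ0$, then $U^\natural$ is the Procrustes-aligned factor of $Q_\star$.
\end{enumerate}
The same holds for factors $U\in\R^{d\times r}$ of any width $r\ge d$.
\end{theorem}

\begin{proof}
Let $\Pi$ be the orthogonal projection of $\mathbb S^d$ onto the range of $H$, and let $T$ be the restriction of $H$ to that range. Define
\[
\Phi(U)=\Pi\,\K_{Q_\star}^{-1/2}(UU^\top-Q_\star).
\]
Then $L=\frac12\langle\Phi,T\Phi\rangle$ and $J(U_\star)J(U_\star)^\top=I$. Also,
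\[
\|J(U)-J(U')\|_{\op}\le2\|\K_{Q_\star}^{-1/2}\|_{\op}\|U-U'\|\le\|U-U'\|/\sigma_\star .
\]
Apply Theorem~\ref{thm:abstract}.
\end{proof}

\begin{remark}[Gaussian and redundant measurements]
Suppose $\T$ is within operator distance one of the Gaussian population operator $X\mapsto2X+\tr(X)I$. All but one of its eigenvalues then lie in $[1,3]$, so the min--max principle gives $N\le2+\log_2(3\lambda_{\max}(Q_\star)/\lambda_{\min}(Q_\star))$. At full width, this replaces the radius $\sigma_\star/(4(d+3))$ of \cite{Cheng} by one independent of $d$.

For commuting measurements, \cite{Cheng} notes that redundant equations alter the path but not its limit. In general, $U^\natural$ depends only on the interpolation set, and $N\le d(d+1)/2$. So if $\delta\le c\sigma_\star/\log(ed)$, any duplication or positive reweighting of samples moves the gradient-flow limit by at most $C\log(ed)\delta^2/\sigma_\star$.
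\end{remark}

\begin{remark}[Necessity of full width]\label{rem:narrow}
Narrow factors have nearby spurious critical points; see \cite{ZSL} for sharp results of this type. For example, take $d=2$, width one, $Q_\star=e_1e_1^\top$ and $u=(1,\delta)^\top$. Put $X=uu^\top-Q_\star$ and $G=vv^\top$ with $v=(-\delta,1)^\top$. Let $\T$ be $G\otimes G$ plus the orthogonal projector onto $X^\perp$. Then $\T(X)u=-\delta^2Gu=0$, so $u$ is critical. Two eigenvalues of $\T$ have order one, and $\det\T=\delta^4/\|X\|^2\asymp\delta^2$. The radius is thus at most of the order of the inverse square root of the condition number.
\end{remark}

\section{Failure of Selection beyond the Logarithmic Radius}\label{sec:lower}

Throughout this section,
\[
Q_\star=\operatorname{diag}(2,1,\dots,1),\qquad U_\star=Q_\star^{1/2},\qquad
W=e_1e_2^\top-e_2e_1^\top,\qquad E=e_1e_2^\top+e_2e_1^\top .
\]
Thus $\sigma_\star=1$ and
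\begin{equation}\label{eq:comm}
Q_\star W-WQ_\star=E .
\end{equation}
We will move the factor in the direction $-WU_\star$, which changes both the predictor and the gauge. The target is anisotropic on purpose. For $Q_\star=I$, the identity $\frac d{dt}(\tr Q-\log\det Q)=-8L$ would confine the predictor for all measurements.

\subsection{Sequential fitting by a single gradient flow}

Let $B_1,\dots,B_n\in\mathbb S^d$ be linearly independent. Let $\cL_j$ be the span of the first $j$, and let $\widehat B_j$ be their Gram--Schmidt orthonormalization. Put
\[
\psi_j(U)=\langle\widehat B_j,UU^\top-Q_\star\rangle,\qquad\Psi_j=(\psi_1,\dots,\psi_j).
\]
On $\|U-U_\star\|\le1/2$, the matrix $D\Psi_jD\Psi_j^\top$ is a compression of $\K_{UU^\top}$ and has spectrum in $[1,16]$. The map $\Psi_j$ is quadratic, with second derivative of norm at most $2$. Hence $(D\Psi_j)^+$ and its first two derivatives are bounded by absolute constants.

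The last column $v_j$ of $(D\Psi_j)^+$ is a vector field that preserves $\Psi_{j-1}$ and increases $\psi_j$ at unit rate. Define $\F_j(U)$ by following $v_j$ from $U$ for time $-\psi_j(U)$. On a ball $\mathcal B_0$ about $U_\star$ of small absolute radius, we have $\|UU^\top-Q_\star\|\le1$, the map $\F_j$ is defined, its first two derivatives are bounded by absolute constants, and
\begin{equation}\label{eq:fit}
D\F_j\,v_j=0,\qquad\|\F_j(U)-U\|\le C|\psi_j(U)| .
\end{equation}
The \emph{sequential fit} from $V_0$ is the sequence $V_j=\F_j(V_{j-1})$. The factor $V_j$ interpolates the first $j$ measurements and depends only on $V_0$ and $\cL_1,\dots,\cL_j$. We may therefore choose each measurement after inspecting the current factor.

\begin{lemma}[Realization by graded weights]\label{lem:real}
There are absolute constants $c_1,C_2$ with the following property. Suppose $\|B_j\|=1$, the Gram matrix of the $B_j$ is at least $\chi^{-2}I$, and $\|V_j-U_\star\|\le c_1$ for $0\le j\le n$. For $0<\epsilon\le c_1$ and $0\preceq\T_+\preceq I$, set
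\[
\Lambda=(C_2^n\chi^3/\epsilon)^2,\qquad
\T=\sum_{j=1}^n\Lambda^{-j}B_j\otimes B_j+\Lambda^{-n-1}\T_+ .
\]
Let $L^{(j)}$ be the part of the loss coming from $B_1,\dots,B_j$. Then gradient flow from $V_0$ satisfies, at some time $t_n$,
\[
\|U(t_n)-V_n\|\le\epsilon,\qquad L^{(n)}(U(t_n))\le\epsilon^2\Lambda^{-n-1}.
\]
\end{lemma}

\begin{proof}
Put $t_0=0$, $t_j-t_{j-1}=2\chi^2\Lambda^j\log\Lambda$, $\zeta=\chi^3\Lambda^{-1/2}$ and $\rho_j=\langle B_j,UU^\top-Q_\star\rangle$. We argue up to the first exit from $\mathcal B_0$, and then exclude an exit before $t_n$.

By Lemma~\ref{lem:PL}, $\|\nabla L^{(j)}\|^2\ge2\chi^{-2}\Lambda^{-j}L^{(j)}$. Also $\|\nabla(L-L^{(j)})\|\le C\Lambda^{-j-1}$. Since
\[
\tfrac d{dt}L^{(j)}\le-\tfrac12\|\nabla L^{(j)}\|^2+\tfrac12\|\nabla(L-L^{(j)})\|^2,
\]
we have, for $t\ge t_{j-1}$,
\begin{equation}\label{eq:Lj}
L^{(j)}(t)\le e^{-(t-t_{j-1})/(\chi^2\Lambda^j)}L^{(j)}(t_{j-1})+C\chi^2\Lambda^{-j-2}.
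\end{equation}
Now $L^{(j)}=L^{(j-1)}+\frac12\Lambda^{-j}\rho_j^2$ and $\|\Psi_j\|^2\le2\chi^2\Lambda^jL^{(j)}$. For large $C_2$, induction on $j$ gives $L^{(j)}(t_{j-1})\le\Lambda^{-j}$ and
\begin{equation}\label{eq:frozen}
L^{(j)}(t)\le C\chi^2\Lambda^{-j-2},\qquad\|\Psi_j(U(t))\|\le C\chi^2/\Lambda\qquad(t\ge t_j).
\end{equation}

Consider the window $[t_{j-1},t_j]$. By Cauchy--Schwarz and $\dot L=-\|\dot U\|^2$, the length travelled in it is at most
\[
\bigl((t_j-t_{j-1})L(t_{j-1})\bigr)^{1/2}\le C\chi\sqrt{\log\Lambda}.
\]
Since $\nabla L^{(j)}$ lies in the range of $D\Psi_j^\top$,
\[
\dot U=(D\Psi_j)^+\tfrac d{dt}\Psi_j(U)+O(\Lambda^{-j-1}).
\]
Applying $D\F_j$ removes the last column, by \eqref{eq:fit}. Thus
\[
\tfrac d{dt}\F_j(U)=\Gamma_j(U)\tfrac d{dt}\Psi_{j-1}(U)+O(\Lambda^{-j-1}),
\]
where $\Gamma_j$ and its derivative are bounded by absolute constants. Integrate by parts, using the length bound and \eqref{eq:frozen} for $j-1$. Throughout the window,
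\begin{equation}\label{eq:firstintegral}
\|\F_j(U(t))-\F_j(U(t_{j-1}))\|\le C\chi^3\Lambda^{-1}\log\Lambda\le C\zeta .
\end{equation}
Together with \eqref{eq:fit} and \eqref{eq:frozen}, this gives
\[
\|U(t_j)-V_j\|\le C\|U(t_{j-1})-V_{j-1}\|+C\zeta .
\]
For large $C_2$, all these errors are at most $\epsilon$.

It remains to exclude an exit. On the $j$th window, \eqref{eq:Lj} and \eqref{eq:frozen} give $\rho_j(t)^2\le\rho_j(t_{j-1})^2+C\chi^2/\Lambda$. Moreover, $\rho_j=\beta_j\psi_j+O(\|\Psi_{j-1}\|)$, where $\beta_j=\dist(B_j,\cL_{j-1})\ge1/\chi$. Hence
\[
|\psi_j(U(t))|\le|\psi_j(U(t_{j-1}))|+C\zeta\le Cc_1 .
\]
By \eqref{eq:fit} and \eqref{eq:firstintegral}, $\|U(t)-U_\star\|\le Cc_1$. For small $c_1$ this is less than the radius of $\mathcal B_0$. The bound on $L^{(n)}$ follows from \eqref{eq:frozen}.
\end{proof}

\subsection{The rotation produced by one block of samples}

Let $m$ be large, and put
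\[
s=m^{-3},\qquad h=s^2a_m/\sqrt6\asymp ms^2\log m .
\]
Divide the coordinates $3,\dots,d$ into consecutive groups of size $m$. The list of measurements begins with $e_1e_1^\top$ and $e_2e_2^\top$, and we append one block of measurements for each group. At a given stage, call the current group \emph{new}. Call the coordinates $1,2$ and those of earlier groups \emph{old}. A matrix entry is \emph{mixed} if it has one old and one new index. Different stages have disjoint sets of mixed entries.

Suppose that the measurements listed so far are supported on the old coordinates and are interpolated by the current factor $U$. Suppose also that $U$ is the direct sum of an old block and an identity. With $Q=UU^\top$, assume
\begin{equation}\label{eq:state}
\|U-U_\star\|\le c,\qquad q:=Q_{12}\ge1/m .
\end{equation}

First append $e_ae_a^\top$ for each new $a$, and then $(e_a+e_b)(e_a+e_b)^\top$ for each new pair $a<b$. These matrices span the symmetric matrices on the new coordinates. Their residuals vanish, so fitting them leaves $U$ unchanged.

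Next, place the vectors $p_i$ of Lemma~\ref{lem:hilbert} in the new coordinates. Let $\Sigma$ be the leading $2\times2$ block of $I+Q$, place $\alpha_i=\Sigma^{-1/2}o_i$ in the coordinates $1,2$, and define
\[
Z_i=\tfrac12(p_i\alpha_i^\top+\alpha_ip_i^\top),\qquad
\bar Z=\sum_{i=1}^mZ_i,\qquad
\widetilde Z_i=Z_i-\frac s{2q}E .
\]
The matrices $Z_i$, $Z_iU$ and $\K_QZ_i$ are supported on mixed entries. Since $Qp_i=p_i$,
\begin{equation}\label{eq:orth}
\langle\widetilde Z_l,\K_QZ_i\rangle=\langle Z_l,\K_QZ_i\rangle
=\langle p_l,p_i\rangle\,\alpha_l^\top\Sigma\alpha_i=\mathbf 1_{\{l=i\}},
\qquad
\langle\widetilde Z_i,Q-Q_\star\rangle=-s .
\end{equation}
In particular, $\|\bar Z\|^2=O(m)$.

Finally, for $i=1,\dots,m$, append $x_ix_i^\top$, where
\[
x_i=p_i+\gamma_i\alpha_i,\qquad\gamma_i=-\frac s{q\,\alpha_{i1}\alpha_{i2}} .
\]
Since $\Sigma$ is close to $\operatorname{diag}(3,2)$, we have $|\alpha_{i1}\alpha_{i2}|\asymp1$, so $cs\le|\gamma_i|\le1$. Modulo $p_ip_i^\top$, $e_1e_1^\top$ and $e_2e_2^\top$, which are already in the span, $x_ix_i^\top$ equals $2\gamma_i\widetilde Z_i$. We may therefore compute the sequential fit with $\widetilde Z_i$ in place of $x_ix_i^\top$.

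The matrix $\K_QZ_i$ is orthogonal to all measurements before $x_ix_i^\top$, and $\langle x_ix_i^\top,\K_QZ_i\rangle=2\gamma_i$. Each of the other listed matrices has an entry equal to one where all its predecessors vanish. After normalization, the list thus satisfies
\begin{equation}\label{eq:indep}
\dist(B_j,\cL_{j-1})\ge cs .
\end{equation}

\begin{lemma}[One block]\label{lem:block}
Let $\cL'$ be the span of the extended list, and let $U'$ be the factor after the block has been fitted. The fit stays within $O(ms)$ of $U$ and changes only entries indexed by old or new coordinates. Moreover,
\[
U'=U+2s\bar ZU-hWU_\star+O(h\varepsilon),\qquad
\varepsilon:=\|U-U_\star\|+\dist(E,\cL'^\perp)+\frac1{q\log m}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal M_i$ be the span of the list up to $x_ix_i^\top$, and let $r_i$ be the residual of $\widetilde Z_i$ just before it is fitted. Parametrize its fitting arc $Y(u)$ by $u\in[0,1]$. Then
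\[
\dot Y=2\dot ZY,\qquad\dot Z=-r_iG_i(YY^\top),
\]
where $G_i(Q')\in\mathcal M_i$ is determined by two conditions: $\K_{Q'}G_i$ is orthogonal to the earlier measurements, and $\langle\widetilde Z_i,\K_{Q'}G_i\rangle=1$. This form of the equation proves the statement about entries.

By \eqref{eq:orth}, $\K_{Q'}G_i-\K_QZ_i$ is orthogonal to $\mathcal M_i$. Pairing it with $G_i-\widetilde Z_i\in\mathcal M_i$ and using $\K_{Q'}\succeq I$ gives $\|G_i-\widetilde Z_i\|\le\|\K_QZ_i-\K_{Q'}\widetilde Z_i\|$. Therefore
\[
G_i(Q')=Z_i+O(\|Q'-Q\|+s/q).
\]
Suppose that $|r_l|\le2s$ for $l<i$. The earlier arcs then stay within $O(ms)$ of $U$, and $G_l=Z_l+O(ms)$ on them. By \eqref{eq:orth}, each changes the residual of $\widetilde Z_i$ by $O(ms^2)$. So $r_i=-s+O(m^2s^2)$, which closes the induction because $m^2s=1/m$. On the $i$th arc we obtain
\[
\dot Z=sZ_i+O(m^2s^2),\qquad
Y(u)-U=2s\Bigl(\sum_{l<i}Z_l+uZ_i\Bigr)U+O(m^3s^2).
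\]
Let $Z\in\cL'$ be the integral of $\dot Z$ over all the arcs. Since $m^3s=1$, we have $Z=s\bar Z+O(s)$ and
\begin{equation}\label{eq:expansion}
U'=(I+2Z+4s^2\Theta^\top)U+O(ms^2),\qquad
\Theta:=\sum_{l<i}Z_lZ_i+\frac12\sum_iZ_i^2 .
\end{equation}

To evaluate $\Theta$, use
\[
4Z_lZ_i=\langle p_l,p_i\rangle\alpha_l\alpha_i^\top+\langle\alpha_l,\alpha_i\rangle p_lp_i^\top .
\]
The second terms contribute $O(m)$, since they form an $m\times m$ array of bounded coefficients and the Gram matrix of the $p_i$ has norm at most $2$. The symmetric part of $\Theta$ is $\bar Z^2/2=O(m)$. For the skew part of the first terms, we have
\[
\alpha_l\alpha_i^\top-\alpha_i\alpha_l^\top=\frac{\det[o_l,o_i]}{\sqrt{\det\Sigma}}\,W .
\]
Hence $4\Theta=a_mW/\sqrt{\det\Sigma}+O(m)$. Put $h'=s^2a_m/\sqrt{\det\Sigma}=h(1+O(\|U-U_\star\|))$. Then \eqref{eq:expansion} gives
\begin{align}
U'&=(I+2Z-h'W)U+O(ms^2),\label{eq:Uprime}\\
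U'U'^\top&=Q+\K_QZ+h'(QW-WQ)+O(ms^2).\label{eq:Qprime}
\end{align}

It remains to estimate $Z$ more precisely, to ensure that maintaining the earlier constraints does not cancel the rotation. Put
\[
\widehat Z=Z-s\sum_i\widetilde Z_i=Z-s\bar Z+\frac{ms^2}{2q}E\in\cL' .
\]
Both $U'U'^\top-Q_\star$ and $Q-Q_\star+s\K_Q\bar Z$ belong to $\cL'^\perp$; for the second, use \eqref{eq:orth} and the supports. Subtracting them and using \eqref{eq:Qprime}, we find
\[
\K_Q\widehat Z+h'(QW-WQ)+O(ms^2/q)\in\cL'^\perp .
\]
Pair this with $\widehat Z$. By \eqref{eq:comm},
\[
\|\widehat Z\|\le h'\dist(QW-WQ,\cL'^\perp)+Cms^2/q\le Ch\varepsilon .
\]
Thus $Z=s\bar Z+O(h\varepsilon)$. Substitute this into \eqref{eq:Uprime}.
\end{proof}

\subsection{Accumulation of the rotations}

In Lemma~\ref{lem:block}, the term $2s\bar ZU$ is much larger than the rotation. However, these terms are orthogonal for different blocks, while the rotations all point the same way. Choose
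\[
Q_0=Q_\star+\delta E,\qquad U_0=U_\star^{-1}(U_\star Q_0U_\star)^{1/2}.
\]
Then $U_0U_0^\top=Q_0$ and $U_\star^\top U_0$ is symmetric positive definite. So $U_\star$ is the factor of $Q_\star$ nearest to $U_0$. Since $\K_{Q_\star}E=6E$, we have $\|U_0-U_\star\|=\delta/\sqrt3+O(\delta^2)\le\delta$ for small $\delta$.

\begin{proposition}[Sequential escape]\label{prop:escape}
Let $\tau>0$ be smaller than a suitable absolute constant, and let $0<\delta\le\tau^2$. Put
\[
m=\bigl\lceil e^{1/(\tau^2\delta)}\bigr\rceil,\qquad M=\lceil\tau/h\rceil,\qquad d=2+mM .
\]
Starting from $U_0$, the construction can be carried out for $M$ blocks. The sequential fit stays within $O(\tau)$ of $U_\star$ and ends at
\[
V=U_\star-\tau WU_\star+O(\tau^2).
\]
The matrix $VV^\top-Q_\star$ has zero diagonal.
\end{proposition}

\begin{proof}
The factor $U_0$ interpolates the first two measurements and equals the identity outside its leading $2\times2$ block. Let $U_b$ be the factor after $b$ blocks, and put $Q_b=U_bU_b^\top$, $q_b=(Q_b)_{12}$ and $\beta_b=\delta+bh$. For small $\tau$, we have $h\le\delta$, $1/m\le\delta/2$ and $\beta_M\le2\tau$. We prove by induction that
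\begin{equation}\label{eq:induct}
q_b\ge\beta_b/2,\qquad\|U_b-U_\star\|\le2\beta_b .
\end{equation}
This holds at $b=0$ and implies \eqref{eq:state}. Assume it for all $b<k$, where $k\le M$. Write $\bar Z_b$ for the matrix used in the block starting at $U_b$.

Consider
\[
E_k=E+\sum_{b<k}\frac s{q_b}\K_{Q_b}\bar Z_b .
\]
By \eqref{eq:orth} and the disjointness of the mixed entries, $E_k$ is orthogonal to all measurements listed up to the end of the first $k$ blocks. Disjointness also gives
\[
\|E_k-E\|^2\le C\sum_{b<k}\frac{ms^2}{\beta_b^2}
\le\frac C{\log m}\sum_{b\ge0}\frac h{(\delta+bh)^2}
\le\frac C{\delta\log m}\le C\tau^2 .
\]
Hence $\varepsilon=O(\tau)$ in each of the first $k$ applications of Lemma~\ref{lem:block}. Similarly,
\[
\Bigl\|\sum_{b<k}2s\bar Z_bU_b\Bigr\|^2\le Ckms^2\le\frac{Ckh}{\log m}\le C\tau^2\delta kh\le C\tau^2\beta_k^2 .
\]
Summing the conclusions of Lemma~\ref{lem:block} and using \eqref{eq:comm}, we get
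\[
U_k=U_0-khWU_\star+O(\tau\beta_k),\qquad Q_k=Q_\star+\beta_kE+O(\tau\beta_k).
\]
Since $\|WU_\star\|=\sqrt3<2$, this proves \eqref{eq:induct} at $k$ when $\tau$ is small. At $k=M$, use $\delta\le\tau^2$ and $|Mh-\tau|\le\tau^2$. The diagonal vanishes because every $e_ae_a^\top$ is in the list.
\end{proof}

\subsection{End-to-end failure of nearest-factor selection}

\begin{theorem}[Optimality of the radius]\label{thm:escape}
There are absolute constants $\tau,C>0$ with the following property. For every $0<\delta\le\tau^2$ there are a dimension $d$ and an initialization $U_0$ such that $U_\star$ is the factor of $Q_\star=\operatorname{diag}(2,1,\dots,1)$ nearest to $U_0$, and $\|U_0-U_\star\|\le\delta$. There are also two training sets $(x_i,x_i^\top Q_\star x_i)_{i\le n}$, each satisfying
\[
\max\{d,\ n,\ \log\kappa\}\le e^{C/\delta},
\]
on which gradient flow from $U_0$ converges to an interpolating factor $U_\infty$ as follows.
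\begin{enumerate}
\item \emph{A distant predictor.} On the first set, $\|U_\infty U_\infty^\top-Q_\star\|\ge\tau$.
\item \emph{A distant gauge.} On the second set, $\T\succ0$ and $U_\infty U_\infty^\top=Q_\star$, but $\|U_\infty-U_\star\|\ge\tau$. Along the way, $\|Q(t)-Q_\star\|$ reaches $\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
Normalize the list of Proposition~\ref{prop:escape} to unit matrices $B_1,\dots,B_n$. Since $M=O(m^5)$, both $d$ and $n$ are $O(m^7)$. By \eqref{eq:indep}, the Gram matrix has determinant at least $(cs)^{2n}$, and its eigenvalues are at most $n$. We may thus take $\log\chi=O(n\log m)$.

Apply Lemma~\ref{lem:real} with $\epsilon=\tau^2/d$, so that $\log\Lambda=O(n\log m)$. For any admissible $\T_+$,
\begin{equation}\label{eq:far}
U(t_n)=U_\star-\tau WU_\star+O(\tau^2),\qquad Q(t_n)=Q_\star+\tau E+O(\tau^2).
\end{equation}
A positive weight on a rank-one measurement can be absorbed by rescaling its input. The two operators below therefore come from ordinary unweighted training sets.

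For the first set, take $\T_+=0$. Then $\lambda_+(\T)\ge\chi^{-2}\Lambda^{-n}$. By Lemma~\ref{lem:PL}, the flow converges to an interpolating factor, and its length after $t_n$ is at most $C\epsilon\chi\Lambda^{-1/2}=O(\tau^2)$. Since $\|E\|=\sqrt2$, statement 1 follows for small $\tau$.

For the second set, add the $d^2$ inputs $e_a$ and $e_a\pm e_b$ with $a<b$, weighted so that
\[
4d\,\langle X,\T_+X\rangle=\sum_aX_{aa}^2+\sum_{a<b}\bigl[2(X_{aa}+X_{bb})^2+8X_{ab}^2\bigr].
\]
The right side lies between $\|X\|^2$ and $4d\|X\|^2$, and it equals $4\|X\|^2$ when $X$ has zero diagonal. The matrix $Q(t_n)-Q_\star$ is within $O(\epsilon)$ of a matrix with zero diagonal and norm $O(\tau)$. Hence
\[
\T\succeq\frac{\Lambda^{-n-1}}{4d}I,\qquad L(U(t_n))\le C\tau^2\,\frac{\Lambda^{-n-1}}d .
\]
By Lemma~\ref{lem:PL}, the flow converges to a factor of $Q_\star$, and its length after $t_n$ is $O(\tau)$. The area formula \eqref{eq:area} shows that $\Sk(U)$ changes by only $O(\tau^2)$ during this return. By \eqref{eq:far},
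\[
\Sk(U_\infty)=-2\tau U_\star WU_\star+O(\tau^2),
\]
which has norm $4\tau+O(\tau^2)$. Since $\|\Sk(U)\|\le2\sqrt2\,\|U-U_\star\|$, statement 2 follows for small $\tau$. We now fix such a $\tau$.

In both cases $\|\T\|_{\op}\le1$, and $\K_{Q_\star}$ has condition number $2$. Therefore $\log\kappa=O(n^2\log m)$. Finally, $\log m=O(1/\delta)$, which gives the stated sizes.
\end{proof}

\begin{remark}[Interpretation of the threshold]
In these examples, each of $\log(eN)$, $\log n$, $\log d$ and $\log\log\kappa$ is $O(1/\delta)$. Every nearest interpolating factor is within $2\delta$ of $U_\star$, but the limit stays a constant distance away as $\delta\to0$. Thus confinement and selection both fail at a constant multiple of the radius in Theorem~\ref{thm:main}, whichever of the four parameters is used to express it.
\end{remark}

\section{Conclusion}

We asked which interpolating factor is selected by training a full-width positive quadratic network. Inside the radius $c\sigma_\star/\log(eN)$, it is the nearest one, up to an error whose worst-case order is $\delta^2\log(eN)/\sigma_\star$. This holds for all measurements and controls the gauge and the predictor together. At a constant multiple of that radius, either can be displaced by a constant amount.

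The two results have the same cause. A decreasing square loss controls the $2$-variation of the trajectory, and at this exponent the swept area can be logarithmically large. The resulting drift is a small correction while $\delta\log N\ll\sigma_\star$. When $\delta\log N\gg\sigma_\star$, it can create error faster than fitting removes it.

Several questions remain. Our construction reaches a small constant distance, and we do not know how far the selected predictor can ultimately be driven. We have not determined the best constants in the radius or the error. It would also be useful to know whether the logarithm disappears for random ill-conditioned inputs, where the terms of \eqref{eq:Omega} may cancel.

\end{document}
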